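# Submodular Surrogates for Chance Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Chance constraints are usually handled through tail bounds, which replace the constraint by a deterministic cost. The Chebyshev and Chernoff costs used in chance-constrained submodular optimization are themselves submodular, whereas the exact cost is not. We ask how accurate a submodular surrogate can be. Our benchmark is the conditional value-at-risk (CVaR), the tightest convex surrogate. For arbitrary independent weights, we construct a submodular surrogate whose safety margin is at most $2+o(1)$ times that of CVaR as the tolerance tends to zero. We prove that no submodular surrogate achieves a smaller constant. We also show that the Chernoff bound is the only submodular surrogate obtained by applying Markov's inequality to the total weight with a rescaled monotone test function.

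## Introduction

When the elements of a solution have random weights, a natural requirement is that their total exceeds a bound $B$ with probability at most $\alpha$. Doerr, Doerr, Neumann, Neumann and Sutton (2020) maximize a submodular function under this constraint. Their greedy algorithms test one of the conditions

$$E[W(S)]+\sqrt{\tfrac{1-\alpha}{\alpha}\operatorname{Var}[W(S)]}\le B,\qquad E[W(S)]+\sqrt{3\delta|S|\ln(1/\alpha)}\le B,$$

where $W(S)$ is the weight of the set $S$ and $\delta$ is the dispersion of the weights. They find that neither condition dominates the other.

For independent weights, both left-hand sides are submodular in $S$, so the constraint has diminishing returns just as the objective does. Submodular costs admit strong cutting planes (Atamtürk and Narayanan 2009) and population monotonic cost sharing (Sprumont 1990). However, the exact constraint lacks this structure, and both tail bounds can be arbitrarily wasteful. This raises the question: *how much accuracy must a surrogate give up in order to be submodular?*

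### Our Results

The *margin* of a surrogate is the amount it reserves above the expected weight. We compare it with the margin $M(S)$ of CVaR and show that the price of submodularity is asymptotically a factor of two.

We define an explicit surrogate $G$ that is submodular for all independent weights with finite means. It never exceeds the optimized Chernoff cost, and its margin is at most $\sqrt2$ times the Chebyshev margin (Theorem 3). Our main result (Theorem 4) is that for $\alpha\le1/2$,

$$M(S)\le G(S)-E[W(S)]\le\Big(2+O\big(\ln^{-1/3}(1/\alpha)\big)\Big)M(S).$$

The error term depends neither on the distributions nor on the number of elements. No submodular surrogate achieves a constant below $2$, even if it is tailored to the instance and the weights take values in $\{0,1\}$ (Theorem 5).

The surrogate $G$ modifies the Chernoff bound element by element. Changing the test function applied to the total weight would not work, because among continuous monotone test functions only the exponential gives a submodular cost (Theorem 6). Finally, $G$ reduces the chance constraint to ordinary knapsack constraints, so greedy algorithms apply (Theorem 7).

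### Related work

The closest results come from inventory pooling, where $\alpha M(S)$ is the cost of a coalition in the newsvendor game. Özen, Norde and Slikker (2011) gave classes of instances in which this cost is submodular, and examples in which it is not. Chen, Gao, Hu and Wang (2019) proved submodularity for independent continuous log-concave weights. For these weights, which include uniform ones, the factor in our question is $1$. We remove the distributional assumption and determine what this costs.

Ghamami and Glasserman (2019) study submodularity of portfolio risk. Wang and Yu (2026) study a different notion, based on pointwise maxima and minima of random variables. Further algorithms for chance-constrained submodular maximization are due to Chen and Maehara (2019) and Yan et al. (2023).

Latała (1997), Hitczenko and Montgomery-Smith (2001), and Klass and Nowicki (2007) determine moments or quantiles of independent sums up to universal constants. Treating large values separately from an exponential moment is a familiar device there and in the effective bandwidths of Kleinberg, Rabani and Tardos (2000). Our contribution is a formula that is submodular and has the best constant possible for such a formula.

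We borrow several tools:

- the entropy form of the Chernoff bound (Csiszár 1984; Ahmadi-Javid 2012);
- optimized certainty equivalents (Ben-Tal and Teboulle 2007);
- partial minimization on a lattice (Topkis 1978);
- setting aside the largest unit of fractional mass, as in the rounding of Shmoys and Tardos (1993).

After fixing notation, we define $G$ and show that it enforces the chance constraint. The next three sections contain the upper bound, the lower bound and the characterization of the Chernoff bound. Algorithmic consequences come last.

## Chance Constraints as Set Functions

Let $V$ be a finite set. The weights $W(s)$, $s\in V$, are independent and have finite means, and $W(S)=\sum_{s\in S}W(s)$. We fix $\alpha\in(0,1)$ and write $L=\ln(1/\alpha)$.

The *exact cost* of a random variable $X$ is $q(X)=\min\{B:\Pr[X>B]\le\alpha\}$. For this and similar functionals, $q(S)$ stands for $q(W(S))$. The chance constraint holds iff $q(S)\le B$.

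A *surrogate* is a set function $g\ge q$, and its *margin* is $g(S)-E[W(S)]$. It is submodular if $g(S\cup T)+g(S\cap T)\le g(S)+g(T)$ for all $S,T\subseteq V$. For all costs defined below, shifting a weight by a constant affects neither margins nor submodularity.

The exact cost is not submodular, even for uniform weights. Let $\alpha<1/2$, let $X$ be uniform on $[0,1]$, and let $Y,Z$ be uniform on $[-\alpha,\alpha]$. For symmetric $N$ independent of $X$,

$$\Pr[X+N>1-\alpha]=\alpha+E(N-\alpha)_+-E(N-1+\alpha)_+ .$$

Hence $q(X)=q(X+Y)=q(X+Z)=1-\alpha<q(X+Y+Z)$.

### Conditional Value-at-Risk

In general, no submodular surrogate is within any finite factor of $q$. Two Bernoulli weights with mean $\alpha$ have exact cost $0$ each and exact cost $1$ together. We therefore use the standard benchmark

$$C(X)=\min_{u}\Big\{u+\tfrac1\alpha E(X-u)_+\Big\}=\max\big\{E[DX]:0\le D\le\tfrac1\alpha,\ E[D]=1\big\},\tag{1}$$

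the CVaR of $X$ (see Föllmer and Schied 2016). Its margin is $M(X)=C(X)-E[X]\ge0$. Every cost obtained from Markov's inequality with a convex test function is at least $C$ (Nemirovski and Shapiro 2006). This includes the Chebyshev cost and the optimized Chernoff cost

$$\operatorname{Ch}(X)=\inf_{t>0}\big\{tL+t\ln E[e^{X/t}]\big\}.$$

Both can be far from $C$ simultaneously. For a Bernoulli weight with mean $p\to0$, we have $M=\Theta(p)$, while the Chebyshev margin is $\Theta(\sqrt p)$ and $\operatorname{Ch}\ge L/\ln(1/p)$.

**Lemma 1.**

(a) *If $\Pr[X\ge b]\ge\alpha$, then $C(X)\ge b$. In particular, $C\ge q$.*

(b) *If $E[X]=0$, $0\le D\le1/\alpha$ and $E[D]\le1$, then $(1-\alpha)E[DX]\le M(X)$.*

(c) *For independent $X_s$ and constants $b_s$, we have $M(\sum_s\min\{X_s,b_s\})\le M(\sum_sX_s)$.*

*Proof.* For (a), use $D=\mathbf 1\{X\ge b\}/\Pr[X\ge b]$ in (1). For (b), use $(1-\theta)D+\theta/\alpha$, where $\theta=(1-E[D])/(1/\alpha-E[D])\le\alpha$.

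For (c), write one summand as $X=Y+Z$ with $Y=\min\{X,b\}$. For every $u$,

$$(X-E[Z]-u)_+\ge(Y-u)_++\mathbf 1\{Y>u\}(Z-E[Z]).$$

The last term has nonnegative expectation, since $\mathbf 1\{Y>u\}$ and $Z$ are nondecreasing functions of $X$. Condition on the other summands and use the minimum in (1). Replacing $X$ by $Y$ then lowers $C$ by at least $E[Z]$, so it does not increase $M$. Repeat this for each summand. ∎

### Concentration Bounds

We use two standard inequalities (see Boucheron, Lugosi and Massart 2013).

**Theorem 1 (One-sided Chebyshev inequality).** *Each of the events $X>E[X]-1$ and $X<E[X]+1$ has probability at least $1/(1+\operatorname{Var}[X])$.*

**Theorem 2 (Efron–Stein inequality).** *Let $Z$ be a square-integrable function of independent random variables. Let $Z_s$ be its value when the $s$-th variable is replaced by an independent copy. Then $\operatorname{Var}[Z]\le\sum_sE[(Z-Z_s)_+^2]$.*

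## Chance Constraint Conditions

For $\sigma>0$, a *$\sigma$-tilt* of $s$ is a function $D$ of $W(s)$ with $0\le D\le e^\sigma$ and $E[D]=1$. Its entropy is

$$\operatorname{Ent}(D)=E[D\ln D]=E[\varphi(D)],\qquad\varphi(d)=d\ln d-d+1\ge0 .$$

For $t>0$, let

$$c^\sigma_s(t)=\sup\big\{E[DW(s)]-t\operatorname{Ent}(D):D\text{ is a }\sigma\text{-tilt of }s\big\}.$$

This is nonincreasing in $t$, and taking $D=1$ shows that it is at least $E[W(s)]$. Our surrogate is

$$G(S)=\inf_{t>0}\Big\{tL+\sum_{s\in S}c_s^L(t)\Big\}.\tag{2}$$

The next lemma reduces the evaluation of $c^\sigma_s(t)$ to a one-dimensional convex problem. Let

$$\psi_\sigma(x)=\max_{0\le d\le e^\sigma}\{dx-\varphi(d)\}=\int_0^xe^{\min\{y,\sigma\}}\,dy .$$

The maximum is attained at $d=e^{\min\{x,\sigma\}}$.

**Lemma 2.** *For $\sigma,t>0$, there is a unique number $m_s$ such that*

$$x_s=(W(s)-m_s)/t,\qquad\xi_s=\min\{x_s,\sigma\}$$

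*satisfy $E[e^{\xi_s}]=1$. We have*

$$c_s^\sigma(t)=E[e^{\xi_s}W(s)]-t\operatorname{Ent}(e^{\xi_s})=\min_m\Big\{m+tE\Big[\psi_\sigma\Big(\frac{W(s)-m}{t}\Big)\Big]\Big\},$$

*with the minimum attained at $m_s$. Moreover, $\operatorname{Ent}(e^{\xi_s})$ is continuous in $t$ and tends to $0$ as $t\to\infty$.*

*Proof.* The function $E[\exp\min\{\lambda W(s)-b,\sigma\}]$ is continuous in $(\lambda,b)\in[0,\infty)\times\mathbb R$. As $b$ increases, it falls from $e^\sigma$ to $0$, strictly so wherever it is below $e^\sigma$. It therefore equals $1$ at a unique point $b(\lambda)$, which is continuous in $\lambda$ and satisfies $b(0)=0$. Put $m_s=t\,b(1/t)$. Bounded convergence gives the claims about the entropy.

For any $\sigma$-tilt $D$, any $m$, and $x=(W(s)-m)/t$,

$$E[DW(s)]-t\operatorname{Ent}(D)=m+tE[Dx-\varphi(D)]\le m+tE[\psi_\sigma(x)].$$

Equality holds for $m=m_s$ and $D=e^{\xi_s}$. ∎

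**Theorem 3.** *The function $G$ is submodular, and it is monotone if the weights are nonnegative. It satisfies $C\le G\le\operatorname{Ch}$, so $G(S)\le B$ implies $\Pr[W(S)>B]\le\alpha$. Furthermore,*

$$G(S)-E[W(S)]\le\sqrt{\frac{L(1-\alpha)}{L-1+\alpha}}\cdot\sqrt{\frac{1-\alpha}{\alpha}\operatorname{Var}[W(S)]},$$

*where the first factor is at most $\sqrt2$ and tends to $1$ as $\alpha\to0$.*

*Proof.* Evaluate (2) for $S$ at $t$ and for $T$ at $t'$, where $t\le t'$ by symmetry. Use $t$ for $S\cap T$ and $t'$ for $S\cup T$. The only change in the total is that the elements of $S\setminus T$ move from $t$ to $t'$, which does not increase their cost. This proves submodularity. Monotonicity follows from $c_s^L(t)\ge E[W(s)]$.

Let $D$ be feasible in (1). Then $D_s=E[D\mid W(s)]$ is an $L$-tilt. By independence and $\ln x\le x-1$,

$$\sum_{s\in S}\operatorname{Ent}(D_s)-E[D\ln D]=E\Big[D\ln\frac{\prod_sD_s}{D}\Big]\le E\Big[\prod_sD_s\Big]-1=0 .$$

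Thus $\sum_s\operatorname{Ent}(D_s)\le L$, and for every $t$,

$$E[DW(S)]=\sum_sE[D_sW(s)]\le tL+\sum_sc_s^L(t).$$

Hence $C\le G$. Since $\psi_L(x)\le e^x-1$, Lemma 2 gives $c_s^L(t)\le t\ln E[e^{W(s)/t}]$, and so $G\le\operatorname{Ch}$.

The ratio $\varphi(d)/(d-1)^2=\int_0^1\frac{1-u}{1+u(d-1)}du$ decreases in $d$. On $[0,1/\alpha]$, it is therefore at least $\kappa=\alpha(L-1+\alpha)/(1-\alpha)^2$. Completing the square gives

$$c_s^L(t)\le E[W(s)]+\operatorname{Var}[W(s)]/(4\kappa t).$$

Optimizing over $t$ bounds the margin by $\sqrt{L\operatorname{Var}[W(S)]/\kappa}$, as claimed. The bound $\sqrt2$ follows from $L\ge2(1-\alpha)/(1+\alpha)$. ∎

## Arbitrary Independent Weights

We now compare $G$ with $C$. Throughout this section, we fix $S$, center its weights, and write $M=M(S)$. In Lemmas 4 and 5 we assume $L\ge2$.

For $K,\sigma>0$, define

$$\Gamma(K,\sigma)=\sup\Big\{\sum_{s\in S}E[D_sW(s)]:\text{the }D_s\text{ are }\sigma\text{-tilts with }\sum_{s\in S}\operatorname{Ent}(D_s)\le K\Big\}.$$

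This quantity is finite, nonnegative, and nondecreasing in both arguments. Replacing each $D_s$ by $1+\theta(D_s-1)$ with $\theta\in[0,1]$ multiplies the objective by $\theta$ and the entropy by at most $\theta$. Hence

$$\Gamma(K',\sigma)\le(K'/K)\,\Gamma(K,\sigma)\qquad\text{for }K'\ge K.\tag{3}$$

**Lemma 3.** *Let $F_\sigma(t)=tK+\sum_sc_s^\sigma(t)$ and $k(t)=\sum_s\operatorname{Ent}(e^{\xi_s})$, with $\xi_s$ as in Lemma 2. Then $\Gamma(K,\sigma)\le F_\sigma(t)$ for all $t>0$. For every $\eta>0$, there is a $t$ with $k(t)\le K$ and*

$$F_\sigma(t)\le\sum_sE[e^{\xi_s}W(s)]+\eta\le\Gamma(K,\sigma)+\eta .$$

*In particular, $G(S)=\Gamma(L,L)$.*

*Proof.* The first claim follows from the definition of $c^\sigma_s$. By Lemma 2,

$$F_\sigma(t)=\sum_sE[e^{\xi_s}W(s)]+t(K-k(t)).$$

If $k(t)=K$ for some $t$, choose this $t$. Otherwise $k(t)<K$ for all $t$, since $k$ is continuous and tends to $0$. In that case choose $t=\eta/K$. ∎

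We write $\Gamma^*=\Gamma(L,L)$. The plan is to split a family of tilts into its largest values and a remainder, and to show that each part contributes at most about $M$. For the remainder, we need a converse of the Chernoff bound that loses only a single factor $e^\sigma$.

**Lemma 4.** *Let $\xi_s\le\sigma$ be independent with $E[e^{\xi_s}]=1$. Put $\Xi=\sum_s\xi_s$ and $k=\sum_s\operatorname{Ent}(e^{\xi_s})$. If $k+\sigma\le L-5\ln L-6$, then $\Pr[\Xi>k-1]\ge\alpha$.*

*Proof.* Let $Q$ be the probability measure with density $e^\Xi$. Under $Q$, the $\xi_s$ are independent and $E_Q[\Xi]=k$.

We have $\varphi(e^x)=\int_0^xye^y\,dy$ and $x^2e^x=\int_0^x(2+y)ye^y\,dy$. Also, $\varphi(e^x)/x^2$ is increasing, and $\varphi(e^x)\ge1-2/e>1/4$ for $x\le-1$. For $x\le\sigma$, this gives

$$x^2e^x\le(\sigma+2)\varphi(e^x),\qquad\min\{1,x^2\}\le4\varphi(e^x).\tag{4}$$

The first inequality yields $1+\operatorname{Var}_Q[\Xi]\le1+(\sigma+2)k\le L^2$.

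Let $A=\{\Xi>k-1\}$ and $\pi=\Pr[A]$. If $Q[|\Xi-k|<1]\ge1/(2L^2)$, then $\pi\ge e^{-k-1}/(2L^2)\ge\alpha$ and we are done.

Otherwise, Theorem 1 shows that $Q[\Xi\ge k+1]$ and $Q[\Xi\le k-1]$ are both at least $1/(2L^2)$. Let $h$ be the projection onto $[k-1,k+1]$. Then

$$\operatorname{Var}_Q[h(\Xi)]\ge4\,Q[\Xi\ge k+1]\,Q[\Xi\le k-1]\ge L^{-4}.$$

We apply Theorem 2 under $Q$, with independent copies $\xi_s'$ and $\Xi_s=\Xi-\xi_s+\xi_s'$. The term $(h(\Xi)-h(\Xi_s))_+^2$ is at most $\min\{4,(\xi_s-\xi_s')^2\}$. It vanishes unless $A$ holds and $\Xi_s<k+1$. On that event, the density of the variables involved with respect to their original distribution is

$$e^{\Xi+\xi_s'}=e^{\Xi_s+\xi_s}\le e^{k+1+\sigma}.$$

Returning to the original distribution, we obtain

$$L^{-4}\le4e^{k+\sigma+1}E[Y\mathbf 1_A],\qquad Y=\sum_s\min\{1,(\xi_s-\xi_s')^2/4\}.\tag{5}$$

In particular, $\pi>0$.

The summands of $Y$ are independent, lie in $[0,1]$, and are at most $\min\{1,\xi_s^2\}+\min\{1,\xi_s'^2\}$. By (4), $E[Y]\le8k$, and so $E[e^Y]\le e^{(e-1)8k}\le e^{14L}$. Jensen's inequality gives

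$$E[Y\mathbf 1_A]\le\pi\ln E[e^Y\mid A]\le\pi\big(14L+\ln(1/\pi)\big).$$

The last expression is increasing in $\pi$. If $\pi<\alpha$, then (5) gives $L^{-4}\le60Le^{k+\sigma+1-L}\le60e^{-5}L^{-4}$, a contradiction. ∎

**Lemma 5.** *Let $R$ be a positive integer, $K\ge R$ and $\tau>0$. If $K+\tau+R\le L-5\ln L-6$, then $\Gamma(K,\tau)\le M+3\Gamma^*/R$.*

*Proof.* The values $\Gamma(K,\tau+j)$, $j=0,\dots,R$, are nondecreasing and lie in $[0,\Gamma^*]$. Hence some $\sigma\in\{\tau+1,\dots,\tau+R\}$ satisfies

$$\Gamma(K,\sigma)-\Gamma(K,\sigma-1)\le\Gamma^*/R .$$

For this $\sigma$ and any $\eta>0$, take $t$ from Lemma 3 and $m_s,x_s,\xi_s$ from Lemma 2. Since $c_s^\sigma(t)\ge0$, we have $t\le F_\sigma(t)/K\le(\Gamma^*+\eta)/R$.

We first bound the contribution above the cap,

$$T=te^\sigma\sum_sE(x_s-\sigma)_+ .$$

We have $\psi_\sigma(x)-\psi_{\sigma-1}(x)\ge\frac12e^\sigma(x-\sigma)_+$. Using $m=m_s$ in the minimum formula for $c_s^{\sigma-1}(t)$ therefore gives

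$$\Gamma(K,\sigma-1)\le F_{\sigma-1}(t)\le F_\sigma(t)-T/2\le\Gamma(K,\sigma)+\eta-T/2 .$$

Thus $T\le2\Gamma^*/R+2\eta$.

Next, $t\xi_s=\min\{W(s),m_s+\sigma t\}-m_s$. Lemma 4 applies with $k=k(t)\le K$, so Lemma 1(a) and (c) give

$$M\ge M(t\Xi)\ge t(k-1-E[\Xi]).$$

Since the weights are centered and $E[e^{\xi_s}]=1$,

$$\sum_sE[e^{\xi_s}W(s)]=t\sum_sE[(e^{\xi_s}-1)x_s]\le t(k-E[\Xi])+T\le M+t+T .$$

It follows that $\Gamma(K,\tau)\le F_\sigma(t)\le M+t+T+\eta$. Let $\eta\to0$. ∎

The next lemma handles the largest values. These are rare, so it suffices to consider outcomes in which exactly one of them occurs.

**Lemma 6.** *Let the pairs $(W(s),U_s)$ be independent, with $U_s\in\{0\}\cup[e^R,1/\alpha]$ and $\sum_sE[U_s]\le\bar p$, where $1\le\bar p<e^R/2$. Then*

$$H:=\sum_sE[U_sW(s)]\le\frac{\bar p\,M}{(1-\alpha)(1-2\bar pe^{-R})}.$$

*Proof.* Setting $U_s$ to zero where $W(s)\le0$ does not decrease $H$. We may therefore assume that $W(s)>0$ on $A_s=\{U_s>0\}$. Let $\pi_s=\Pr[A_s]$ and $w_s=E[W(s)\mathbf 1_{A_s}]\ge0$. Then $\sum_s\pi_s\le\bar pe^{-R}$ and $\sum_sw_s\le e^{-R}H$.

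The variable $D=\sum_sU_s\prod_{r\ne s}(1-\mathbf 1_{A_r})$ satisfies $0\le D\le1/\alpha$ and $E[D]\le\bar p$. Since $E[W(r)(1-\mathbf 1_{A_r})]=-w_r$, independence gives

$$E[DW(S)]\ge\sum_sE[U_sW(s)]\prod_{r\ne s}(1-\pi_r)-\sum_sE[U_s]\sum_{r\ne s}w_r\ge(1-2\bar pe^{-R})H .$$

Apply Lemma 1(b) to $D/\bar p$. ∎

**Theorem 4.** *There is an absolute constant $c_0$ such that for all $\alpha\le1/2$, all independent weights with finite means, and all $S\subseteq V$,*

$$M(S)\le G(S)-E[W(S)]\le\big(2+c_0L^{-1/3}\big)M(S).$$

*Proof.* The first inequality is part of Theorem 3. For the second, we must bound $\Gamma^*$. Put $R=\lceil L^{1/3}\rceil$. We first assume that $L$ exceeds a sufficiently large absolute constant, so that in particular $R\ge5\ln L+6$ and $R^2+R\le L/2$.

Let $(D_s)$ be $L$-tilts of total entropy at most $L$. We choose a threshold $\tau\in[R,L-R^2]$ and events

$$\{D_s>e^\tau\}\subseteq A_s\subseteq\{D_s\ge e^\tau\},$$

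and write $p_s=E[D_s\mathbf 1_{A_s}]$ and $p=\sum_sp_s$. The value $p$ is nonincreasing in the threshold, and breaking ties with independent coins lets it take all intermediate values. We can therefore arrange one of three cases:

- $p=1$;
- $\tau=R$ and $p\le1$;
- $\tau=L-R^2$ and $p\ge1$.

*The largest values.* Since $\varphi\ge0$ and $\varphi(d)\ge(\tau-1)d$ for $d\ge e^\tau$, we have $(\tau-1)p\le L$. In all three cases,

$$p\le\bar p:=L/(L-R^2-1)=1+O(1/R).$$

Lemma 6 with $U_s=D_s\mathbf 1_{A_s}$ gives

$$\sum_sE[U_sW(s)]\le(1+O(1/R))M.\tag{6}$$

*The remainder.* Let $D_s'=E[D_s-U_s\mid W(s)]+p_s$. This is a $(\tau+1)$-tilt, and

$$E[D_sW(s)]=E[D_s'W(s)]+E[U_sW(s)].$$

Before conditioning, $D_s'$ is a mixture of $(D_s-U_s)/(1-p_s)$ and the constant $1$, with weights $1-p_s$ and $p_s$. (If $p_s=1$, only the constant is present.) By convexity,

$$\operatorname{Ent}(D_s')\le E[(1-\mathbf 1_{A_s})D_s\ln D_s]-(1-p_s)\ln(1-p_s)\le\operatorname{Ent}(D_s)-(\tau-1)p_s .$$

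In all three cases, the total entropy of the $D_s'$ is thus at most $L-\tau+R$.

Put $K=L-\tau-3R\ge R^2-3R$. Lemma 5 applies to $K$ and $\tau+1$. Together with (3), it gives

$$\sum_sE[D_s'W(s)]\le\Gamma(K+4R,\tau+1)\le\Big(1+\frac4{R-3}\Big)\Big(M+\frac{3\Gamma^*}R\Big).\tag{7}$$

Adding (6) and (7) and taking the supremum over $(D_s)$, we get

$$\Gamma^*\le(2+O(1/R))M+O(1/R)\,\Gamma^* .$$

As $\Gamma^*$ is finite, this proves the theorem for $\alpha\le\alpha_0$, where $\alpha_0>0$ is an absolute constant.

Now let $\alpha_0<\alpha\le1/2$. The value $\Gamma^*$ at $\alpha$ is at most its value at $\alpha_0$. If $D$ is feasible in (1) for $\alpha_0$, then $1+\alpha_0(D-1)\le2$ is feasible for $\alpha$. Hence $M$ at $\alpha$ is at least $\alpha_0$ times $M$ at $\alpha_0$. The ratio $\Gamma^*/M$ is thus bounded by an absolute constant on this range, and we enlarge $c_0$ accordingly. ∎

## Bernoulli Weights

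The factor $2$ is forced by submodularity alone. The following bound applies to every submodular surrogate, whether or not it dominates CVaR or can be computed efficiently.

**Theorem 5.** *For every sufficiently small $\alpha$, there are independent $\{0,1\}$-valued weights such that every submodular function $g\ge q$ has a set $S$ with $M(S)>0$ and*

$$g(S)-E[W(S)]\ge\Big(2-O\Big(\frac{\ln L}{L}\Big)\Big)M(S).$$

*Proof.* Let $n=\lceil L/\ln L\rceil-1$ and $V=\{x,y_1,\dots,y_n\}$. The weight of $x$ has mean $2\alpha$, and the weight of each $y_i$ has mean $1/L$. Then $q(\{x\})=1$. Also $q(V)\ge n$, because $L^{-n}>\alpha$. By submodularity,

$$\sum_{i=1}^ng(\{x,y_i\})\ge g(V)+(n-1)g(\{x\})\ge2n-1 .$$

Hence $g(S)\ge2-1/n$ for some $S=\{x,y_i\}$. This set has $E[W(S)]=2\alpha+1/L$, and $C(S)\ge1$ shows that $M(S)>0$. Taking $u=1$ in (1) gives $M(S)\le C(S)\le1+2/L$. ∎

## Finitely Supported Weights

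The usual way to sharpen the Chernoff bound is to replace the exponential by another test function. Let $\chi:\mathbb R\to[0,\infty)$ be continuous and nondecreasing, with $\chi(0)=1$ and $\chi(x)\to0$ as $x\to-\infty$. By Markov's inequality,

$$g_\chi(X)=\inf\{B:E[\chi(\lambda(X-B))]\le\alpha\text{ for some }\lambda>0\}$$

defines a surrogate. The choice $\chi(x)=(1+x)_+$ gives CVaR, and its powers give moment bounds.

**Theorem 6.** *The surrogate $g_\chi$ is submodular for all $\alpha$ and all independent finitely supported weights iff $\chi(x)=e^{hx}$ for some $h>0$.*

*Proof.* For exponential $\chi$, we have $g_\chi=\operatorname{Ch}$. Since $t\ln E[e^{W(s)/t}]$ is nonincreasing in $t$, the submodularity argument of Theorem 3 applies.

For the converse, let $\mu$ be a finitely supported positive measure and put

$$T_\mu(B)=\inf_{\lambda>0}\int\chi(\lambda(x-B))\,d\mu(x).$$

We write $\delta_x$ for the unit mass at $x$.

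*Step 1. For equally spaced $B_1<B_2<B_3$,*

$$T_\mu(B_2)^2\ge T_\mu(B_1)\,T_\mu(B_3).\tag{8}$$

By scaling, we may assume that $\mu$ is the law of a weight $X$. Write $T_i=T_\mu(B_i)$, so that $1\ge T_1\ge T_3$. Suppose (8) fails. Put $\theta=\sqrt{T_3/T_1}$ and choose $\alpha$ with $\theta T_2<\alpha<T_3=\theta^2T_1$.

Let $Y,Z$ independently equal $0$ with probability $\theta$ and $-N$ otherwise. Then $g_\chi(X)\ge B_3$ and $g_\chi(X+Y+Z)\ge B_1$. For large $N$, some $\lambda$ satisfies $E[\chi(\lambda(X+Y-B_2))]<\alpha$. By continuity, $g_\chi(X+Y)=g_\chi(X+Z)<B_2$. This contradicts submodularity.

*Step 2. For every $\epsilon>0$, the ratio $\chi((1+\epsilon)u)/\chi(u)$ is unbounded over $u>0$.*

Otherwise, iteration gives a constant $c\ge1$ with $\chi(3u)\le c\chi(u)$ for all $u>0$. For $\mu=\delta_0+p\delta_4$, we then have $T_\mu(0)\ge1$, $T_\mu(2)\ge p$ and $T_\mu(1)\le cT_\mu(2)$. So (8) gives $T_\mu(2)\ge c^{-2}$. But $T_\mu(2)\to0$ as $p\to0$.

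*Step 3. Inequality (8) also holds for $\widetilde T_\mu$, defined by restricting the infimum to $0<\lambda\le1$.*

By Step 2, there are $u_j\ge j$ with $\chi((1+1/j)u_j)\ge j^2\chi(u_j)$. Obtain $\mu_j$ from $\mu$ by adding mass $1/(j\chi(u_j))$ at $u_j+B_1$. Let $B\in[B_1,B_3]$. For $\lambda\le1$, the new mass contributes at most $1/j$ to the integral. For fixed $\epsilon>0$ and large $j$, it contributes at least $j$ whenever $\lambda\ge1+\epsilon$. By continuity in $\lambda$, we get $T_{\mu_j}(B)\to\widetilde T_\mu(B)$.

*Step 4. The function $\chi$ is exponential.*

Step 3 with $\mu=\delta_0$ shows that $\chi$ is log-concave on $(-\infty,0]$. Next take $\mu=w\delta_{-u}+\delta_3$ with $u\ge1$, and the points $B=-1,1,3$. For all $w>0$, this gives

$$w\chi(1-u)\le\big(w\chi(-u-1)+\chi(2)\big)^2 .$$

Optimizing over $w$ yields $\chi(1-u)\le4\chi(2)\chi(-u-1)$. Thus $\chi$ is positive, and the slope of $\ln\chi$ tends to a finite limit $h$ at $-\infty$. Since $\chi(x)\to0$ there, $h>0$.

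Finally, take $\mu=\delta_0+\delta_{-u}/\chi(-u)$, fix $B$, and let $u\to\infty$. Over $\lambda\le1$, the contribution of the second atom is smallest at $\lambda=1$, where it tends to $e^{-hB}$. It tends to infinity uniformly over $\lambda\le1-\epsilon$. Hence $\widetilde T_\mu(B)\to\chi(-B)+e^{-hB}$.

By Step 3, the continuous function $\ln(1+e^{hB}\chi(-B))$ is concave on $\mathbb R$. It is also nonnegative, so it is constant. As $\chi(0)=1$, we obtain $\chi(x)=e^{hx}$. ∎

## Algorithmic Consequences

For each fixed $t$, formula (2) gives a knapsack constraint. Under one such constraint, the greedy algorithm with partial enumeration is a polynomial-time $(1-1/e)$-approximation for every nonnegative monotone submodular function $f$ (Sviridenko 2004).

**Theorem 7.** *Let the weights be nonnegative, $B>0$, and $t_j=jB/(NL)$ for $j=1,\dots,N$. Run this algorithm under each of the constraints*

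$$\sum_{s\in X}c_s^L(t_j)\le B-t_jL,$$

*and return the best set $X$. Then $\Pr[W(X)>B]\le\alpha$, and $f(X)\ge(1-1/e)f(S)$ for every $S$ with $G(S)<(1-1/N)B$. For $\alpha\le1/2$, this includes every $S$ with*

$$E[W(S)]+(2+c_0L^{-1/3})M(S)<(1-1/N)B .$$

*Proof.* Each of the constraints implies $G(X)\le B$, so $X$ is feasible by Theorem 3. Given $S$, choose $t$ with $tL+\sum_{s\in S}c^L_s(t)<(1-1/N)B$, and round it up to the next $t_j$. This raises $tL$ by at most $B/N$ and raises none of the costs. So $S$ satisfies the $j$-th constraint. The last claim follows from Theorem 4. ∎

Theorem 4 also applies to inventory pooling. The Shapley value of a submodular cost is population monotonic, meaning that nobody's share rises when the coalition grows (Sprumont 1990). Apply this to $\alpha$ times the margin of $G$, divided by $2+c_0L^{-1/3}$. For arbitrary independent demands, the resulting shares are population monotonic, never total more than the newsvendor cost $\alpha M(S)$, and recover a fraction $1/2-o(1)$ of it.

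## Conclusion

For independent weights and small tolerances, requiring a submodular surrogate costs a factor of $2$ in the safety margin relative to CVaR in the worst case. A Chernoff bound with capped tilts attains this factor and is compatible with greedy optimization.

We have not optimized $c_0$, and the value given by our proof is very large. At moderate tolerances, the explicit comparisons in Theorem 3 are therefore the useful guarantees. The best factor for a fixed $\alpha$, and its rate of convergence to $2$, remain open.
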